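# Short Proofs for Query Learning and Certificates in Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two theorems of Arias and Balcázar on sublattices of a finite lattice: the query bound for the lattice version of the algorithm of Angluin, Frazier, and Pitt, and the bound on certificate size. The first proof views each stored example as a meet of counterexamples. The second chooses the certificate greedily and needs no theory of minimum bases.

## 1 Introduction

Horn formulas can be learned in polynomial time from membership and equivalence queries, as shown by Angluin, Frazier, and Pitt [1]. Arias and Balcázar [2] extended the algorithm to finite lattices and proved two theorems. A target described by $m$ implications, in a lattice of height $h$, is learned with $O(hm^2)$ queries. A target that needs more than $m$ implications has a certificate of this fact with at most $\binom{m+1}{2}+m+1$ examples, which improves on [5].

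The difficulty in the first theorem is to bound the list of negative examples kept by the algorithm. The proof of [1], adapted recently in [7], shows that certain counterexamples cannot get past certain entries of the list. It then maintains an invariant on pairs of entries, by induction on the run. The proof of [2], which simplifies [6], maintains instead a positive witness for each pair of entries, and converts the witnesses into a bound through a further lemma. Either induction must consider appending an entry, refining the earlier entry of a pair, and refining the later one. A treatment in the setting of the Guigues–Duquenne basis [9] appears in [4].

The second theorem is proved in [2] by saturating both sides of a minimum basis, establishing four lemmas about the result, and pruning the certificate so obtained. The construction in [3] starts from the Guigues–Duquenne basis.

We prove both theorems in full, from the definitions. For the first, we observe that an entry is the meet of the counterexamples that stopped at its position, so it respects every implication that they all respect. This observation replaces the induction with its three cases, and no witnesses are needed. The other two ingredients, the test on a single counterexample and the count along descending chains, come from [1] and are proved again here.

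For the second theorem, we pick $m+1$ minimal negative examples one after another. This kind of choice is familiar in formal concept analysis, where it generates the premises of the Guigues–Duquenne basis [8, 9]. We combine it with the pigeonhole argument that [2, Lemma 3] applies to the algorithm. The minimum basis, the saturation, the four lemmas and the pruning are then unnecessary.

## 2 Preliminaries

We use the terminology of [2]. Let $\mathcal L$ be a finite lattice with top $\top$, which is also the value of the empty meet. Its *height* $h$ is the largest number of strict steps in a descending chain. By a *sublattice* we mean a subset that contains $\top$ and is closed under meet.

A *pair* is always a pair $(a,b)$ of elements with $a\le b$. An element $y$ *violates* $(a,b)$ if $a\le y$ and $b\not\le y$, and *respects* it otherwise. In the Boolean hypercube, pairs are the Horn implications $a\to b$.

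**Proposition 1.** *A meet of elements that respect $(a,b)$ also respects $(a,b)$.*

*Proof.* If the meet is above $a$, then all the elements are above $a$, hence above $b$, and so their meet is above $b$. □

The elements that respect all the pairs in a set $B$ therefore form a sublattice, and $B$ is called a *subbasis* of it. The *cost* of a sublattice is the least size of a subbasis.

Fix a target sublattice $\mathcal L^\star$. Its elements are *positive* and all other elements are *negative*. A pair is *valid* if every positive element respects it. Let $x^\star$ be the meet of the positive elements above $x$. Then $x^\star$ is positive and $(x,x^\star)$ is valid. A negative $x$ violates $(x,x^\star)$, so these pairs form a subbasis and the cost is well defined.

A membership query asks whether an element is positive. An equivalence query asks whether a set of pairs $H$ is a subbasis of the target. If it is not, the answer is a *counterexample*: a positive element that violates some pair of $H$, or a negative element that respects all of them. In running times, meets and comparisons count as elementary operations.

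## 3 The Algorithm

We analyze the algorithm AFP-L of [2], unchanged. It stores a set $P$ of positive examples and a list $x_1,\dots,x_t$ of negative ones. Its hypothesis is

$$H=\{(x_i,c_i)\mid 1\le i\le t\},\qquad c_i=\bigwedge\{p\in P\mid x_i\le p\}.$$

Note that each $c_i$ is positive and lies above $x_i$.

```
P := {⊤};  t := 0
while the equivalence query on H returns a counterexample y:
    if y violates a pair of H:                 /* y is positive */
        add y to P
    else if some i ≤ t has x_i ∧ y negative and x_i ≰ y:
        x_i := x_i ∧ y, for the first such i   /* membership queries */
    else:
        t := t + 1;  x_t := y
```

For the analysis, put $x_i=c_i=\top$ for all $i>t$. Every element respects these extra pairs. A negative $y$ always meets the two conditions

$$x_i\wedge y\text{ is negative},\qquad x_i\not\le y \tag{1}$$

at $i=t+1$, and there $x_i\wedge y=y$. Appending is thus a special case of refining. Every negative counterexample $y$ *passes* the positions before the first one where (1) holds, and *stops* at that one, whose entry is replaced by its meet with $y$. Consequently, entries never rise, and

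$$x_j\text{ is the meet of the counterexamples that have stopped at position }j. \tag{2}$$

## 4 The Correctness Proof

The algorithm halts only on a correct hypothesis, so it suffices to bound its work. Let $m$ be the cost of the target.

### 4.1 The Length of the List

**Lemma 1.** *At any moment, the only entry that can violate a valid pair $(a,b)$ is the first entry above $a$.*

*Proof.* Fix the moment, and let $i$ be the first position whose entry is above $a$. Earlier entries respect $(a,b)$ trivially. By (2), each later entry is a meet of counterexamples that have passed position $i$. By Proposition 1, it is enough to show that no negative counterexample $y$ violating $(a,b)$ has passed position $i$ so far.

Consider $x_i$ and $c_i$ as they were when such a $y$ arrived. Entries never rise, so $a\le x_i$ held then too. Hence $x_i\wedge y$ is above $a$ but not above $b$, and is therefore negative. Also, $c_i$ is positive and above $a$, so $b\le c_i$ and thus $c_i\not\le y$. As $y$ respects the hypothesis pair $(x_i,c_i)$, we get $x_i\not\le y$. So (1) held, and $y$ did not pass position $i$. □

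Take a subbasis of the target with $m$ pairs. Each of $x_1,\dots,x_t$ is negative and so violates one of these pairs. By Lemma 1, no two violate the same pair. Hence $t\le m$ throughout the run.

### 4.2 Final Analysis

The $2m$ elements $x_1,\dots,x_m,c_1,\dots,c_m$ never rise. For $c_i$ this holds because the set $\{p\in P\mid x_i\le p\}$ can only grow. A negative counterexample strictly lowers some $x_i$. A positive counterexample $y$ violates some $(x_i,c_i)$, and so strictly lowers $c_i$ to $c_i\wedge y$. There are therefore at most $hm$ counterexamples of each sign.

Membership queries follow only negative counterexamples, at most $m$ for each. Since $|P|\le hm+1$, every hypothesis is computed in polynomial time. We have proved the first theorem of [2].

**Theorem 1.** *In a lattice of height $h$, AFP-L learns any sublattice of cost $m$ in polynomial time, with at most $2hm+1$ equivalence queries and $hm^2$ membership queries. For $m\ge1$, the total is $O(hm^2)$.*

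## 5 Certificates

A *certificate* that the target has cost greater than $m$ is a set $Q\subseteq\mathcal L$ such that no sublattice of cost at most $m$ agrees with the target on all of $Q$. We prove the second theorem of [2] in its strong form, which allows no expansion of the hypothesis size. The proof uses nothing from Sections 3 and 4.

**Theorem 2.** *Every sublattice $\mathcal L^\star$ of cost greater than $m$ has a certificate of size at most $\binom{m+1}{2}+m+1$.*

*Proof.* For $j=1,\dots,m+1$, choose $x_j$ minimal among the negative elements that respect $(x_k,x_k^\star)$ for all $k<j$. Such elements exist, since otherwise these $j-1\le m$ valid pairs would be a subbasis of $\mathcal L^\star$.

For each $i<j$ there is a positive $z_{ij}$ with

$$x_i\wedge x_j\le z_{ij}\le x_j. \tag{3}$$

If $x_i\le x_j$, take $z_{ij}=x_i^\star$, which is below $x_j$ because $x_j$ respects $(x_i,x_i^\star)$. Otherwise take $z_{ij}=x_i\wedge x_j$. This element is strictly below $x_i$ and, by Proposition 1, respects $(x_k,x_k^\star)$ for all $k<i$. It is thus positive by the minimality of $x_i$.

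Let $Q$ consist of the $x_j$ and the $z_{ij}$, so that $|Q|\le m+1+\binom{m+1}{2}$. Suppose that a sublattice defined by at most $m$ pairs agrees with $\mathcal L^\star$ on $Q$. Each of the $m+1$ elements $x_j$ violates one of these pairs, so some $x_i$ and $x_j$ with $i<j$ violate the same pair $(a,b)$. Then $a\le x_i\wedge x_j\le z_{ij}$. Being a positive element of $Q$, $z_{ij}$ respects $(a,b)$. Hence $b\le z_{ij}\le x_j$, which contradicts that $x_j$ violates $(a,b)$. □

As noted in [2], for $m\ge1$ the bound also covers target sets that are not sublattices. Such a set either omits $\top$, or contains some $x$ and $y$ but not $x\wedge y$. Then $\{\top\}$ or $\{x,y,x\wedge y\}$, respectively, is a certificate.

## 6 Certificates and the Learning Algorithm

One purpose of the proof in [2] was to show that the algorithm builds certificates as it runs. Our proof of Theorem 1 does not use this fact, but it yields it at once.

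Let $x_i$ and $x_j$, with $i<j$, now be entries of the algorithm's list, and put $a=x_i\wedge x_j$. The entry $x_j$ is above $a$ but is not the first entry above $a$. By Lemma 1 it respects the valid pair $(a,a^\star)$, so $z_{ij}=a^\star$ satisfies (3). This is the invariant of [2, Lemma 2]. By the last paragraph of the proof of Theorem 2, the $t$ entries together with these $z_{ij}$ certify that the target has cost at least $t$.
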